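# Beyond Sprinklers: Control Messages versus Delay in Feedback-Free, Reordering-Free Load-Balanced Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sprinklers switch keeps packets in order without resequencing buffers or control messages, but its stripes can take $\Theta(N^2)$ time slots to fill. We determine how far this delay can be reduced. We consider all $N\times N$ load-balanced switches that use no feedback and preserve order on every arrival sequence, without dropping, copying or resequencing packets. The switch may send $h$ control messages per packet on average. It must meet its delay bound with high probability on every admissible, possibly time-varying workload of polynomial length, at a fixed load $\rho\in(0,1)$. For bounded $h$, we prove that the optimal delay is
$$\min\{N^2,\;N^{3/2}/\sqrt h\}$$
slots, up to polylogarithmic factors. Thus nearly quadratic delay is unavoidable without control messages, while an arbitrarily small constant rate of them lowers the exponent to $3/2$. Any smaller exponent requires $\Omega(\log N/\log\log N)$ messages per packet. The lower bounds allow arbitrary routing, unbounded headers and shared randomness.

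## 1 Introduction

A load-balanced switch [3] scales well because it has no central scheduler. Each of its $N$ inputs spreads packets over $N$ intermediate ports, which pass them to the $N$ outputs along a fixed connection pattern. The difficulty is that packets of one virtual output queue (VOQ) meet different backlogs and may overtake one another.

Sprinklers, due to Ding, Xu, Dai, Song and Lin [4], prevents this by cutting each VOQ into *stripes* that cross a dyadic interval of intermediate ports together. A VOQ of rate $r\in[1/N^2,1/N]$ uses stripes of about $rN^2$ packets, which take about $N^2$ slots to fill. When the rate changes, the stripes are resized, and the old stripes must leave the middle stage before the new ones are sent [4, Sec. 5].

This last step hides a problem of information. The ports that a VOQ has just begun to use cannot see the backlog at the ports it used before, and without feedback neither can the input. We show that this problem governs the delay of every feedback-free, reordering-free design under time-varying traffic.

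### 1.1 Our approach

A port that releases a packet must be sure that all earlier packets of the VOQ have left, whatever the inputs it has not heard from are doing. We use those inputs to build a backlog that the port cannot see.

An input then has three options:

1. It can make itself known to a constant fraction of all ports. This takes control messages, because on-time data packets cannot do the job.
2. It can keep reusing a few ports. Its backlog then cannot be drained quickly when a burst arrives.
3. It can keep moving to new ports. This costs a constant number of control messages per packet at each of many time scales.

Our matching scheme balances the first two options.

### 1.2 Contributions of the paper

The following results hold in the model of Sec. 3.1, at every fixed load $\rho\in(0,1)$.

- First, for bounded $h$ we prove a delay lower bound of $\Omega(\min\{N^2,N^{3/2}/\sqrt h\}/\log^4N)$ slots. At $h=0$, this shows that the $N^2$ time scale of Sprinklers is optimal up to logarithmic factors.
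- Second, for every $h$ we prove a lower bound of $N^{3/2}(2+h)^{-O(1+h)}$ slots. It holds even if each packet may be late with a small constant probability.
- Third, we construct a striping scheme that meets the first bound up to logarithmic factors. It needs no rate estimates and no feedback.

### 1.3 Outline of the paper

Sec. 2 discusses earlier work. Sec. 3 gives the model and the scheme. Sec. 4 states both theorems and proves the lower bounds. Sec. 5 analyzes the scheme, and Sec. 6 concludes.

## 2 Existing Solutions and Lower Bounds

### 2.1 Hashing- and Aggregation-Based

Hashing each flow to one intermediate port preserves order but may overload a port [10]. Yang, Lin and Xu [14] add safety mechanisms to this approach. Uniform Frame Spreading [10] and Padded Frames [9] send frames that cover all $N$ ports, and the worst-case delay bounds quoted for them in [4] are $O(N^3)$.

Sprinklers is the work closest to ours. Our scheme takes its dyadic stripes and its random Latin square from [4].

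### 2.2 Resequencing- and Feedback-Based

Full Ordered Frames First [10] repairs the order at the outputs. The Concurrent Matching Switch [11] and the switch of Hu and Yeung [8] return information from the middle stage to the inputs. These designs lie outside our model. Our bounds measure the cost of doing without both mechanisms.

### 2.3 Lower Bounds

Mneimneh [12] shows that a load-balanced switch without input or output buffers cannot combine full throughput with in-order delivery. We allow unlimited input buffers. Attiya and Hay [1, 2] bound the delay of parallel packet switches relative to an ideal switch, when the demultiplexers have limited information. Gamarnik, Tsitsiklis and Zubeldia [5] relate message rate to delay in job dispatching, where there is no ordering constraint. We know of no earlier tradeoff between control messages and delay for reordering-free switching.

Two of our proof ideas have well-known precedents. Chains of indistinguishable executions are standard in distributed computing [6]. Charging overlaps between neighboring time windows to separate scales follows the information-transfer method of Pătraşcu and Demaine [13].

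## 3 Our scheme

### 3.1 The Switch Model

Let $N$ be a power of two and put $\lambda=\log_2N+1$. From now on, *port* means intermediate port. A *cycle* is $N$ time slots.

In each cycle, every input may send one *cell* to every port. A cell is either a packet or a control message, which we call a *notice*. Packet headers and notices may have any length. An input *contacts* a port when it sends it a cell.

In each cycle, every output visits ports $1,\dots,N$ in that order and takes at most one packet from each. A packet *departs* when its output takes it. In the physical fabric, the cycles of different outputs are staggered. This adds at most one cycle to our upper bounds and does not affect our lower bounds, which use a single output.

A *workload* is a finite arrival sequence with at most $N$ packets per input per cycle. All components share a clock and a random seed, and have unlimited memory. We require two properties.

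**No feedback.** The cells that an input sends through cycle $t$ are determined by the seed and its own arrivals through cycle $t$. The transmissions of a port through cycle $t$ are determined by the seed and its *view*, meaning the cells it has received through cycle $t$ and their times.

**Order.** Packets are never dropped or copied. For every seed and every workload, a packet departs only after all earlier packets of its VOQ have departed.

Order is thus required even during a temporary overload, as in Uniform Frame Spreading and in Sprinklers with fixed stripe sizes. Under Bernoulli traffic with positive rates and load below one, every finite arrival sequence has positive probability.

A workload is *$\rho$-admissible* if, in each cycle, at most $\rho N$ packets arrive at each input and at most $\rho N$ arrive for each output. Given a positive integer $\Delta$, a packet arriving in cycle $t$ is *on time* if it departs by the end of cycle $t+\Delta$. Otherwise it is *late*.

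**Definition 1.** A switch with the two properties above is a *$(\Delta,h,\delta)$-switch at load $\rho$* if the following hold for every $\rho$-admissible workload that is confined to the first $N^3$ cycles and is independent of the seed:

- each packet is late with probability at most $\delta$;
- the expected number of notices is at most $h$ times the number of packets.

### 3.2 Intuition Behind the Scheme

Divide the ports into groups of size $s$, and let each VOQ normally stripe over one group. A large burst needs stripes over all $N$ ports. Those ports must first allow time for the older stripes to drain, without knowing how many remain.

We therefore let the VOQ notify all ports once every $U$ group stripes. This costs $N/(sU)$ notices per packet and keeps the unknown backlog below $U$ stripes. Leftover packets that do not fill a stripe receive reserved service, which takes about $s$ cycles. Balancing $s$ against $U$ gives a delay of about $\sqrt{N/h}$ cycles.

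### 3.3 Operations at Input Ports

Let $0<h\le1$ and $\varepsilon=(1-\rho)/10$. Assume $\sqrt{N/(\varepsilon h)}<N$; the other case is covered by Sec. 3.5. Let $s$ be the largest power of two not exceeding $\sqrt{N/(\varepsilon h)}$, and set
$$U=4s,\quad g=\lceil\lambda/\varepsilon\rceil+1,\quad A=\Big\lceil\frac U{g-1}\Big\rceil,\quad V=U+A\lambda,\quad L=s\lambda^2\lceil\varepsilon^{-3}\rceil .$$
For large $N$,
$$sU\ge N/(\varepsilon h),\qquad V\le(1+2\varepsilon)U,\qquad sg\lambda\le\varepsilon L. \tag{1}$$

As in [4], VOQ $(i,j)$ has *primary port* $((\sigma_1(i)+\sigma_2(j))\bmod N)+1$, where $\sigma_1,\sigma_2$ are independent uniform permutations. Every row and column of this array is a uniform permutation. The *group* of a VOQ is the dyadic interval of size $s$ containing its primary port.

A *stripe* consists of consecutive packets of a VOQ, placed one per port, in increasing order, on a dyadic interval containing the primary port. A *full stripe* has size $N$ and a *group stripe* has size $s$. A *tail* has fewer than $s$ packets. It is cut into stripes of distinct sizes by binary expansion, smallest first.

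Time is divided into *frames* of $L$ cycles. At the end of a frame, the $x$ waiting packets of a VOQ form its *batch*.

- If $x<sU/\varepsilon$, the batch is *light*. It becomes $\lfloor x/s\rfloor$ group stripes followed by a tail.
- Otherwise it is *heavy*. It becomes $\lfloor(x\bmod N)/s\rfloor<U$ group stripes, then $\lfloor x/N\rfloor\ge1$ full stripes, then a tail.

Every VOQ has a tail in every frame, possibly an empty one.

Number the group stripes of a VOQ consecutively across frames. A group stripe is *marked* if its number is congruent modulo $U$ to a uniform offset, drawn independently for each VOQ. The *credit* of a light batch is its number of marked stripes. If this credit is positive, the input sends it to all $N$ ports in notices. A heavy batch has credit $2$ and sends no notices.

The cells of frame $f$ are sent during frame $f+1$, labeled with their VOQ, frame and stripe. If an input would need more than $L$ cells for some port, it forms its batches from the longest prefix of its waiting packets that fits. The remaining packets wait for a later frame.

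### 3.4 Stripe Scheduling at Intermediate Ports

Fix an output. It is served in consecutive *rounds*, one per frame, and round 1 starts with frame 3. Every round lasts at least $L$ cycles, so the cells of frame $f$ arrive before round $f$. All ports then know every credit of that frame and its total number $F$ of full stripes.

The ports of a group keep a FIFO list for each of the group's $s$ VOQs. Its *items* are the unsent group stripes and tails. Serving a group stripe takes one cycle. Serving a tail takes $\lambda$ cycles, with a fixed cycle for each stripe size. A port therefore need not know about parts of a tail that lie elsewhere.

Round $f$ appends the new group stripes to the lists and then runs three phases.

1. **Group phase.** This phase lasts
$$\max\Big\{L-F-sg\lambda,\ \ V\cdot\max_{\text{groups}}(\text{total credit of the group})\Big\}$$
cycles. For a heavy batch, the whole list is *due*. For a light batch of positive credit, the list is due through its last marked stripe. Each group first serves all due items. While time remains, it then serves group stripes that are at the heads of lists.
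2. **Full phase.** The $F$ full stripes are served, one per cycle.
3. **Reserved phase.** The new tails are appended. Each VOQ of a group receives $g$ turns of $\lambda$ cycles. Each turn serves the head of its list, if there is one.

Choices between VOQs are made by input index, and each VOQ is served in FIFO order.

### 3.5 A Version Without Notices

Take any fixed Latin square of primary ports and set $L=\lceil N/(1-\rho)\rceil$. Cut each batch into full stripes followed by the binary expansion of the remainder, smallest stripe first. Frames and the rule for cells that do not fit are as above.

A round first serves the full stripes. Then, for $d=0,\dots,\log_2N-1$, it spends $2^d$ cycles on stripes of size $2^d$. A dyadic interval of that size contains the primary ports of exactly $2^d$ of the output's VOQs, and each of them receives one cycle. A round shorter than $L$ cycles is padded with idle cycles.

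## 4 Lower-bound analysis

### 4.1 Formal statement of the results

**Theorem 1.** For every $\rho\in(0,1)$ there are constants $K$ and $N_0$ such that, for $N\ge N_0$, $h\ge0$ and $\delta\le2^{-14}$, every $(\Delta,h,\delta)$-switch at load $\rho$ satisfies:

(a) $\displaystyle \Delta\ge\sqrt N\,(2+h)^{-K(1+h)}$;

(b) if $h<2^{-10}$, then $\displaystyle \Delta\ge\frac1{K\lambda^4}\min\Big\{N,\sqrt{\frac N{h+\delta}}\Big\}$.

**Theorem 2.** Fix $\rho\in(0,1)$.

(a) There is a deterministic $(3\lceil N/(1-\rho)\rceil,0,0)$-switch at load $\rho$. Its guarantee holds for workloads of any length.

(b) For large $N$ and every $0<h\le1$, there is a $(\Delta,h,\delta)$-switch at load $\rho$ with $\Delta=O(\lambda^2\sqrt{N/h})$ and $\delta=N^{-\Omega(\log N)}$.

Take $\delta=1/N$ and bounded $h$. The theorems then show that the optimal $\Delta$ is $\min\{N,\sqrt{N/h}\}$ up to polylogarithmic factors, with Theorem 1(a) covering $h\ge2^{-10}$. Multiplying by $N$ converts cycles to slots.

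Theorem 1(a) has two further consequences. For fixed $\eta>0$, a delay of $N^{3/2-\eta}$ slots requires $h=\Omega(\log N/\log\log N)$. For bounded $h$, Markov's inequality shows that the worst-case *expected* delay of a packet is $\Omega(N^{3/2})$ slots.

### 4.2 Proof of Theorem 1

All packets in this proof go to one output. Definition 1, applied to the empty workload, shows that an input without arrivals almost surely sends nothing. We discard the exceptional seeds. A *solo run* is a run in which only one input has arrivals.

#### 4.2.1 A Multiscale Arrival Pattern

Set
$$n=\lfloor2^{10}h\rfloor+1,\qquad R=4\lceil2^{19}(1+h)/\rho\rceil .$$
Let $b$ be the power of two in $[2^{14}\Delta,2^{15}\Delta)$. Let $a$ be an integer in $[2^{13},\lambda^3]$, chosen later. Until Sec. 4.2.5 we assume
$$R^n\le\sqrt N,\qquad b\le N. \tag{2}$$

A level-0 *window*, or *epoch*, consists of $2\Delta$ cycles. A level-$\ell$ window consists of $R$ subwindows of level $\ell-1$, so its length is $T_\ell=2\Delta R^\ell$. A level-$n$ window is called a *period*.

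A level-0 *motif* brings $2a(R/2)^n$ packets in each of the first $\Delta$ cycles of an epoch. To generate a level-$\ell$ motif, choose a *start* $k\in\{1,\dots,R\}$ and a *gap* $d\in\{1,2\}$, uniformly and independently. Put independent level-$(\ell-1)$ motifs in subwindows $k$ and $k+d$, counted cyclically. The number $m_\ell$ of packets in a level-$\ell$ motif is even, and
$$m_\ell=2m_{\ell-1},\qquad m_\ell/T_\ell=a(R/2)^{n-\ell}. \tag{3}$$
Write $T=T_n$ and $M=m_n=aT$.

A random *pattern* $\pi$ is generated in two steps. First fill periods $0,\dots,b-1$ with independent motifs. Then erase each dyadic interval of periods independently with probability $\lambda^{-3}$.

A window is *occupied* if it has arrivals. Each period lies in at most $\lambda$ dyadic intervals, and all periods are occupied with the same probability $\tau\ge1-\lambda^{-2}$. Each level-$\ell$ window is occupied with probability $\tau(2/R)^{n-\ell}$. The expected number of packets is $\bar m=\tau bM$.

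By (2), a pattern brings $O(\lambda^3\sqrt N)$ packets per cycle. Together with one additional epoch, it lasts at most $N^3$ cycles. Definition 1 therefore applies to its solo run.

Call a cell *extra* if it is a notice or a packet that is late in the solo run. Then
$$\mathbb E[\text{cells}]\le(1+h)\bar m,\qquad \mathbb E[\text{extra cells}]\le(h+\delta)\bar m. \tag{4}$$
An on-time packet is sent, and departs, within its own epoch. Hence every cell sent during an unoccupied window is extra.

Let $C_i(\pi,I)$ be the set of ports that input $i$ contacts during the time interval $I$ when its arrivals are $\pi$. Draw an independent pattern $\pi_i$ for each input. Let $\Gamma_i$ be the set of ports contacted under $\pi_i$ during the $b$ periods and the following epoch, and put
$$\bar\Gamma=\frac1N\sum_i\mathbb E|\Gamma_i| .$$
We first show that $\bar\Gamma=\Omega(N)$, and then bound the cost of so many contacts.

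#### 4.2.2 An Input with Few Contacts Must Keep Moving

**Lemma 1.** Fix the seed. Suppose that in a solo run of input $i$, packets $x_1,\dots,x_k$, listed in arrival order, depart through ports $p_1,\dots,p_k$ by the end of cycle $t$. Give the other inputs any arrivals under which none of them contacts all of $p_1,\dots,p_k$ by that time. Then $x_1$ still departs by the end of cycle $t$.

*Proof.* Start from the solo run and switch on all inputs that avoid $p_k$. The view of $p_k$ is unchanged, so $x_k$ departs by cycle $t$. By the order property, so does $x_{k-1}$.

Next switch on the remaining inputs that avoid $p_{k-1}$. This does not change the view of $p_{k-1}$, so $x_{k-1}$ still departs by cycle $t$. Continue down to $p_1$, at which point every input is on. ∎

Call a period *crowded* for an input if two of that period's packets are sent to the same port during the period.

**Lemma 2.** Suppose $\bar\Gamma\le2^{-16}\rho N$. Then, for a uniform input and a uniform period,
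$$\mathbb P(\text{crowded}\mid\text{occupied})\le2^{-10}.$$

*Proof.* Call $i$ *quiet* if $|\Gamma_i|<\rho N/8$. A uniform input fails to be quiet with probability at most $2^{-13}$.

A *probe* brings $\lfloor\rho N\rfloor$ packets in each of the first $\Delta$ cycles of the epoch after the pattern. Call $i$ *responsive* if at least half of the probe is on time in the solo run of $\pi_i$ followed by the probe. This fails with probability at most $2\delta$. A port delivers at most $2\Delta$ packets per epoch. So the on-time probe packets of a responsive input use at least $\lfloor\rho N\rfloor/4\ge\rho N/8$ ports.

Fix the seed and the patterns. Let $W$ give each quiet input its pattern and give the other inputs nothing. At most $NbT$ packets depart during the $b$ periods of $W$. Call an input's period *touched* if one of its packets is among them. Since departures are in order, there are at most $NbT/M+N=Nb/a+N$ touched periods in total.

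Now add the probe to one quiet, responsive input $i$ in $W$. No other input contacts all the ports of its on-time probe packets. By Lemma 1 and the order property, all of $\pi_i$ departs by the end of the probe epoch.

The probe changes nothing before that epoch. Hence the untouched occupied periods of $i$ depart entirely within its $2\Delta$ cycles, one period after another. The departures of a crowded period straddle a boundary between cycles, and different periods straddle different boundaries. So at most $2\Delta-1$ untouched periods of $i$ are crowded.

The expected fraction of crowded input–period pairs is therefore at most
$$2^{-13}+2\delta+\frac1a+\frac{2\Delta}b\le2^{-11}.$$
Dividing by $\tau\ge1/2$ proves the lemma. ∎

#### 4.2.3 Moving Costs Notices at Every Scale

**Lemma 3.** $\bar\Gamma>2^{-16}\rho N$.

*Proof.* Suppose not, so that Lemma 2 applies.

*Step 1: accounting.* For $1\le\ell\le n$, the *cost* of an occupied level-$\ell$ window is the sum of two terms:

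- the number of cells sent during its unoccupied subwindows;
- the number of ports contacted in both of its occupied subwindows.

A *typical* level-$\ell$ window is obtained by choosing a uniform input and a uniform level-$\ell$ window, and conditioning the pattern on that window being occupied. Write its expected cost as $\kappa_\ell m_\ell$. The expected total cost at level $\ell$, averaged over inputs, is then $\kappa_\ell\bar m$.

A cell counted in the first term is extra and is counted at only one level. By (4), the first terms sum to at most $(h+\delta)\bar m$ in expectation.

For the second terms, let $\Phi_\ell=\sum_v|C_i(\pi_i,v)|$, summed over all level-$\ell$ windows $v$. The second terms at level $\ell$ sum to at most $\Phi_{\ell-1}-\Phi_\ell$. By (4), $\mathbb E\Phi_0\le(1+h)\bar m$. The on-time packets of an uncrowded period use distinct ports, so $\mathbb E\Phi_n\ge(1-2^{-10}-\delta)\bar m$ for uniform $i$. Telescoping gives
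$$\sum_{\ell=1}^n\kappa_\ell\le2h+2\delta+2^{-10}\le2h+2^{-9}<2^{-8}n .$$
Fix a level $\ell$ with $\kappa_\ell\le2^{-8}$, and put $\mu=m_{\ell-1}$. We will force more departures than the output can take.

*Step 2: three arrival sequences.* Make each input *present* independently with probability $\rho/(8a)$. Let $\beta_i$ be an independent pattern if $i$ is present, and empty otherwise. The expected total number of arrivals in any cycle is at most $\rho N/4$, and each input contributes $O(\lambda^3\sqrt N)$. By the Chernoff and union bounds, no cycle has more than $\rho N/2$ arrivals, except with probability $o(1)$.

Choose a uniform level-$\ell$ window $v$ and a uniform $k\in\{1,\dots,R/2\}$. Let $X$ and $Y$ be subwindows $k$ and $k+1$ of $v$. Call $i$ *ready* if $\beta_i$ occupies $v$ with start in $[R/2+2,R-2]$. In that case $\beta_i$ has no arrivals in $v$ through the end of $Y$. We have
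$$\mathbb P(i\text{ is ready})\ge\frac\rho{64a}(2/R)^{n-\ell}, \tag{5}$$
and this probability is the same for every $i$ and $v$.

For ready $i$, define two further sequences:

- $\alpha_i$ agrees with $\beta_i$ before $v$, has a fresh motif in $X$, and has no other arrivals;
- $\gamma_i$ is $\alpha_i$ together with a fresh motif in $Y$.

Let $B_i$ be the workload that gives $\gamma_i$ to $i$ and $\beta_j$ to every $j\ne i$. Put
$$H_i=C_i(\beta_i,X\cup Y)\ \cup\ C_i(\alpha_i,Y)\ \cup\ \big(C_i(\gamma_i,X)\cap C_i(\gamma_i,Y)\big).$$

Take a uniform $i$, conditioned on being ready. Through the end of $Y$, each of the three sequences has the law of the pattern of a typical window, conditioned on an event:

| Sequence | Event |
|---|---|
| $\beta_i$ | start in $[R/2+2,R-2]$ |
| $\alpha_i$ | start at most $R/2$, gap 2 |
| $\gamma_i$ | start at most $R/2$, gap 1 |

In the last two rows, $X$ is the start subwindow. The three events are disjoint, and each has probability at least $1/4$. Consequently
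$$\mathbb E|H_i|\le4\kappa_\ell m_\ell\le\mu/32,\qquad \mathbb E|C_i(\gamma_i,X)|\le4(1+h)m_\ell=8(1+h)\mu .$$

Each of the following conditions fails with probability at most $1/8$.

1. $|H_i|<\mu/4$.
2. $|C_i(\gamma_i,X)|\le64(1+h)\mu$.
3. Under $\gamma_i$, the packets that arrive and are sent during $X\cup Y$ use distinct ports.
4. At most $\mu/4$ of the $2\mu$ packets of $\gamma_i$ in $X\cup Y$ are late in $B_i$.

For conditions 1 and 2, use Markov's inequality. A failure of condition 3 makes the enclosing period crowded. The period enclosing a typical window is a typical occupied period, so this has probability at most $4\cdot2^{-10}$. For condition 4, note that $B_i$ is independent of the seed and is admissible with probability $1-o(1)$. Each packet is thus late with probability at most $\delta+o(1)\le2^{-6}$, and Markov's inequality applies again.

Call a ready input *good* if all four conditions hold. A uniform ready input is good with probability at least $1/2$.

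*Step 3: hiding the overload.* For ready $i$, let
$$Z_i=C_i(\beta_i,X\cup Y)\cup C_i(\alpha_i,X\cup Y).$$
Since $C_i(\alpha_i,X)=C_i(\gamma_i,X)$, we have $Z_i\subseteq H_i\cup C_i(\gamma_i,X)$ and $Z_i\cap C_i(\gamma_i,Y)\subseteq H_i$. A good input therefore has three properties, where "on time" refers to $B_i$.

- $|Z_i|\le65(1+h)\mu$.
- Its on-time packets of $Y$ use a set $P_i$ of at least $\mu/2$ ports outside $Z_i$.
- One of its last $\mu/2$ packets of $X$ is sent during $X$ to a port $p_i\notin H_i$. Indeed, at least $\mu/4$ of these packets are on time, and they use distinct ports.

By the definition of $H_i$, input $i$ does not contact $p_i$ during $Y$ under either $\alpha_i$ or $\gamma_i$.

Form a set $Q$ by taking each port independently with probability $1/(130(1+h)\mu)$. Call a ready input *hidden* if $Z_i\cap Q=\emptyset$. Call it a *winner* if it is good and hidden and $P_i\cap Q\ne\emptyset$. A good input is hidden with probability at least $1/2$. Independently, $Q$ meets $P_i$ with probability at least $1/(520(1+h))$. By (5),
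$$\mathbb E[\text{winners}]\ge\frac{\rho N}{64a}\cdot\frac{(2/R)^{n-\ell}}{2080(1+h)}. \tag{6}$$

*Step 4: too many departures.* Fix all random choices. Let $W$ give $\alpha_j$ to each hidden input $j$ and $\beta_j$ to every other input. For a winner $i$, obtain $W_i$ from $W$ by replacing $\alpha_i$ with $\gamma_i$.

Take $q\in P_i\cap Q$. The workloads $W_i$ and $B_i$ differ only at hidden inputs other than $i$. These behave identically before $X$, and in both workloads they avoid $q$ during $X\cup Y$. So $q$ has the same view in both through the end of $Y$. By then it releases, in $W_i$, a packet of $i$ from $Y$. The order property implies that the chosen packet at $p_i$ has also departed in $W_i$.

The view of $p_i$ through the end of $Y$ is the same in $W_i$ and $W$. Hence that packet departs by the end of $Y$ in $W$ as well, and so do its predecessors.

In the single workload $W$, every winner therefore has at least $\mu/2$ departures during $X\cup Y$. The output takes at most $2NT_{\ell-1}$ packets in this time. By (3),
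$$\text{winners}\le\frac{4N}a(2/R)^{n-\ell+1}.$$
Together with (6), this gives $R\le8\cdot64\cdot2080\,(1+h)/\rho<2^{21}(1+h)/\rho$, contrary to the choice of $R$. ∎

#### 4.2.4 Data Packets Cannot Replace Notices

An input could try to make its $\Omega(N)$ contacts for free by scattering data packets. The next lemma rules this out.

**Lemma 4.**
$$\bar\Gamma\le(1+\lambda^4)(h+\delta)bM+\lambda M+\frac{4\lambda^2N}a+\frac{2N}\lambda .$$

*Proof.* For a dyadic interval $J$ of periods, let $\pi_i^J$ be $\pi_i$ cut off at the start of $J$. Let $O_i$ consist of the ports that receive an extra cell under $\pi_i$, together with all the sets $C_i(\pi_i^J,J)$.

Through the end of $J$, the law of $\pi_i^J$ is that of $\pi_i$ conditioned on $J$ being chosen for erasure. Hence $\mathbb E|C_i(\pi_i^J,J)|$ is at most $\lambda^3$ times the expected number of extra cells sent during $J$ under $\pi_i$. Each period lies in at most $\lambda$ intervals, so (4) gives
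$$\mathbb E|O_i|\le(1+\lambda^4)(h+\delta)bM .$$

Call $i$ *dense* if, for every $2^k\le b$, at least half of its first $2^k$ periods are occupied. By Markov's inequality and a union bound, this fails with probability at most $2/\lambda$. Inputs that are not dense contribute at most $2N/\lambda$ to $\bar\Gamma$.

Now fix the seed and the patterns. Let $D_i(t)$ be the set of ports used by those packets of period $t$ that are on time in the solo run. Then $|D_i(t)|\le M$ and
$$C_i(\pi_i,\text{period }t)\subseteq O_i\cup D_i(t).$$
For $q\in\Gamma_i\setminus O_i$, let $t_i(q)$ be the first $t$ with $q\in D_i(t)$. Divide these ports into at most $\lambda$ classes: one with $t_i(q)=0$, and a class $k$ with $2^k\le t_i(q)<2^{k+1}$ for each $k$.

In each class, discard the first $M$ ports in order of $t_i$, or all of them if there are fewer. This discards at most $\lambda M$ ports, including all those with $t_i(q)=0$.

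Fix $q$ and $k$. Let $S$ be the set of dense inputs for which $q$ is an undiscarded port of class $k$. It suffices to prove
$$|S|\le4\lambda N/a, \tag{7}$$
because summing over $q$ and $k$ and dividing by $N$ gives the remaining term of the lemma.

For $i\in S$, write $t_i=t_i(q)$. The set $D_i(t_i)$ contains $q$ and has at most $M$ members. So it misses one of the $M$ discarded ports of class $k$, say $p_i$. Then $p_i\notin O_i\cup D_i(t_i)$, and $p_i$ carries a packet $x_i$ that is sent in its own period, which lies in $[2^k,t_i)$. By density, at least $2^{k-1}M$ packets of $i$ precede $x_i$.

Let $J(u,t)$ be the smallest dyadic interval containing periods $u$ and $t$. Define a workload $W_t$ by giving $\pi_j^{J(t_j,t)}$ to each $j\in S$ and nothing to the other inputs.

In $W_t$, no input contacts $q$ through the end of period $t$. Before $J(t_j,t)$, input $j$ avoids $q$ because $q\notin O_j$ and $t_j$ is the first period with $q\in D_j(t_j)$. During $J(t_j,t)$, it contacts only ports of $O_j$.

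Take $i\in S$ and restore its whole pattern in $W_{t_i}$. Through period $t_i$, port $q$ now has the same view as in the solo run of $i$. It therefore releases a packet of period $t_i$ by the end of that period, so $x_i$ has departed too.

Input $i$ does not contact $p_i$ during period $t_i$, whether or not its pattern is restored. So $x_i$ also departs by the end of period $t_i$ in $W_{t_i}$ itself. Summing over $S$,
$$|S|\,2^{k-1}M\le\sum_{u<2^{k+1}}\ \sum_{i\in S:\,t_i\ge u}\big(\text{departures of $i$ during period $u$ in }W_{t_i}\big). \tag{8}$$

For $t\ge u$, the arrivals of $W_t$ through period $u$ depend only on $J(u,t)$. To see this, suppose $J(u,t)=J(u,t')$ with $t,t'>u$. Then $t$ and $t'$ lie in the right half $J'$ of this interval, and $u$ lies in the left half. If $t_j\notin J'$, then $J(t_j,t)=J(t_j,t')$. If $t_j\in J'$, both cutoffs of input $j$ come after period $u$.

Thus the inner sum in (8) involves at most $\lambda$ different runs through period $u$. Each run has at most $NT$ departures in that period, and each input is counted in only one run. The right side of (8) is therefore at most $2^{k+1}\lambda NT$. Since $M=aT$, this proves (7). ∎

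#### 4.2.5 Choice of Parameters

For part (a), take $a=2^{13}$ and suppose $\Delta<\sqrt N/R^{n+2}$. Since $\Delta\ge1$, assumption (2) holds. By (4),
$$\bar\Gamma\le(1+h)bM\le2^{29}(1+h)R^n\Delta^2<2^{29}(1+h)N/R^4<2^{-16}\rho N .$$
This contradicts Lemma 3. Hence $\Delta\ge\sqrt N/R^{n+2}$. Finally, $R^{n+2}\le(2+h)^{K(1+h)}$ for a constant $K$ depending only on $\rho$.

For part (b), we have $n=1$ and $R=O(1)$. We may assume $\Delta\le2^{-15}N$, so (2) holds for large $N$. Take $a=\lambda^3$. Then $M=O(\lambda^3\Delta)$ and $b=O(\Delta)$. Lemmas 3 and 4 give
$$2^{-16}\rho N<O\big(\lambda^7(h+\delta)\Delta^2\big)+O(\lambda^4\Delta)+6N/\lambda .$$
For large $N$, one of the first two terms on the right is $\Omega(N)$, which proves part (b). ∎

## 5 Order and delay of our scheme

We now prove Theorem 2.

**Lemma 5.** The scheme of Secs. 3.3 and 3.4 uses no feedback and preserves order for every seed and every workload.

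*Proof.* All ports compute the same phase lengths. All ports of a group see the same group stripes and add one tail per VOQ per round, so their lists agree.

We show by induction that all due items finish in the group phase. We also show that after each round, a list has no marked stripe, fewer than $U$ group stripes, and at most $A$ tails.

A light batch of credit $c\ge1$ makes at most $cU$ group stripes and $A$ tails due. These take at most $cV$ cycles. A heavy batch makes fewer than $2U$ group stripes and at most $A$ tails due, which take at most $2V$ cycles. So all due items finish.

The remaining group stripes of a list are consecutive and unmarked, so there are fewer than $U$ of them. A new tail therefore enters at position at most $U+A\le gA$. It advances at least $g$ positions per round and leaves within $A$ rounds, counting the current one. Hence at most $A$ tails remain, which completes the induction.

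Items leave in FIFO order. The full stripes of a batch leave after its list has been emptied and before its tail is appended. Each stripe leaves in a single cycle, in increasing port order. Order is therefore preserved. ∎

**Notices.** A VOQ with $x$ packets in total creates at most $x/s$ group stripes. The expected number of marks among the first $\lfloor x/s\rfloor$ stripe numbers is at most $x/(sU)$. By (1), the VOQ sends at most $Nx/(sU)\le hx$ notices in expectation.

**Delay.** We use the following form of the Chernoff bound. Let $y_1,\dots,y_N\in[0,y]$ be independent. Let $\Sigma$ be their sum over an independent, uniformly random subset of fixed size. If $\mathbb E\Sigma\le L$, then
$$\mathbb P(\Sigma\ge\mathbb E\Sigma+\varepsilon L)\le e^{-\varepsilon^2L/(3y)}. \tag{9}$$
Indeed, by Maclaurin's inequality the moment generating function of $\Sigma$ is at most the one for sampling with replacement, so the usual proof applies (compare [7]).

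Consider the *ideal* batches, which contain exactly the arrivals of each frame. Fix a frame, and fix the $N$ VOQs of one input or of one output. Let $x_{\rm l}$ and $x_{\rm h}$ be their numbers of packets in light and heavy batches, and let $F$ be their number of full stripes. Then $x_{\rm l}+x_{\rm h}\le\rho NL$ and $F\le x_{\rm h}/N$.

A given group receives a uniform $s$-subset of these VOQs. We bound three sums.

- The number of group stripes in the group has mean at most $(x_{\rm l}+x_{\rm h}-NF)/N\le\rho L-F$.
- A light batch of size $x$ has expected credit at most $x/(sU)$. A heavy one has credit $2\le2\varepsilon x/(sU)$. So $V$ times the group's total credit has mean at most
$$(1+2\varepsilon)(x_{\rm l}+2\varepsilon x_{\rm h})/N\le\rho L-F+3\varepsilon L .$$
- For an input, the number of batches that send notices has mean at most $\rho NL/(sU)\le\varepsilon L$.

Every summand is at most $2U/\varepsilon$. By (9), each sum exceeds its mean by $\varepsilon L$ with probability at most $e^{-\lambda^2/24}$. There are $O(N^5)$ such sums over all frames. With probability $1-N^{-\Omega(\log N)}$, none of them exceeds its mean by that much. Assume this event.

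In each frame, an input sends a port fewer than $s\le\varepsilon L$ tail packets. This is because only $2^d$ of its VOQs can use that port for a stripe of size $2^d<s$. Its total number of cells for the port is thus at most
$$F+(\rho L-F+\varepsilon L)+\varepsilon L+2\varepsilon L\le L .$$
By induction over frames, the actual batches are the ideal ones.

At an output, both the number of new group stripes in a group and $V$ times its credit are at most
$$\rho L-F+4\varepsilon L\le L-F-sg\lambda .$$
Every round therefore lasts exactly $L$ cycles. If the lists are empty before a round, its group phase serves all group stripes and its reserved phase serves all tails. The lists are then empty again.

A packet arriving in frame $f$ consequently departs by the end of frame $f+2$. Its delay is at most $3L=O(\lambda^2\sqrt{N/h})$ cycles.

**The version without notices.** In Sec. 3.5, all ports know the number of full stripes, so they agree on the rounds. Each round serves its batches completely and in order. On an admissible workload, an input sends each port at most $\rho L+N-1\le L$ cells per frame, and a round needs at most $\rho L+N-1\le L$ cycles. The delay is again at most $3L$.

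This proves part (a). It also covers part (b) when $\sqrt{N/(\varepsilon h)}\ge N$, and completes the proof of Theorem 2. ∎

## 6 Conclusion

For feedback-free switches that always preserve order, we have determined the optimal delay under time-varying traffic, up to logarithmic factors, for every bounded rate of control messages. Without such messages, the $N^2$ time scale of Sprinklers cannot be improved by a polynomial factor. With a constant rate of them, the optimal exponent is $3/2$.

The results are asymptotic, and we have not optimized the constants. The lower bounds count messages rather than bits, and they do not apply to traffic with fixed, known rates. The guarantee of the randomized scheme is proved for workloads of polynomial length. Closing the logarithmic gaps and finding the optimal delay for growing $h$ remain open.
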